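# A SHORT PROOF OF STRONG DUALITY FOR TRANSPORTATION FLOWS WITH RADON MEASURE VARIABLES AND CONTINUOUS COST RATE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wagner proved that Klötzler's deposit problem on a compact Lipschitz domain is strongly dual to a flow problem in Radon measures, provided that the local cost rate is Lipschitz in the position. We give a short, self-contained proof consisting of one mollification and one application of the Hahn–Banach and Riesz theorems. Under Wagner's basic assumptions, it needs only continuity of the cost rate and shows in addition that the dual maximum is attained. The sufficient saddle-point conditions follow at once.

**Keywords:** deposit problem, transportation flows, strong duality, saddle-point conditions.

**Mathematics Subject Classification:** Primary: 49N15; Secondary: 49K20, 90B06.

## 1 Introduction

**a) The primal problem.** The subject of this paper is the deposit problem (P) of Klötzler [7], in the form studied by Wagner [11]:

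$$J(x)=-\int_\Omega x\cdot d\alpha\ \to\ \text{Min!}\tag{1.1}$$

over all $(x,u)\in W^{1,n}_p(\Omega)\times L^{nm}_p(\Omega)$ with

$$Dx(t)=u(t)\quad\text{for a.e. }t\in\Omega,\tag{1.2}$$

$$u(t)\in U(t)=\{z\in\mathbb R^{nm}\mid z\cdot v\le r(t,v)\ \ \forall v\in\mathbb R^{nm}\}\quad\forall t\in\Omega,\tag{1.3}$$

$$x(t_0)=0.\tag{1.4}$$

Here $x$ takes values in $\mathbb R^n$ and $Dx$ is its weak Jacobian. The *basic assumptions* are those of [11].

**(V1)** $\Omega\subset\mathbb R^m$, $m\ge2$, is the closure of a bounded, connected, strongly Lipschitz domain, and $m<p\le\infty$. Sobolev functions are identified with their representatives that are continuous on $\Omega$.

**(V2)** The cost rate $r(t,v)$ is summable in $t$, and is convex and positively homogeneous of degree one in $v$. It satisfies $\gamma_1|v|\le r(t,v)\le\gamma_2|v|$ with constants $0<\gamma_1\le\gamma_2$.

**(V3)** $\alpha$ is an $\mathbb R^n$-valued Radon measure on $\Omega$ with $\alpha(\Omega)=0$.

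**(V4)** $t_0$ is a fixed point of $\partial\Omega$.

The duality theorem of [11] also assumes $|r(t',v)-r(t'',v)|\le L|t'-t''|\,\tilde r(v)$ with a continuous function $\tilde r$. We use only the following consequence.

**(C)** For each $v$, the function $r(\cdot,v)$ is continuous on $\Omega$.

There are two variants of (P). The *class-qualified problem* $(\mathrm P)_{B^k}$, $k\in\mathbb N_0$, demands in addition that $Dx$ have a representative of Baire class $k$. The *relaxed problem* $(\bar{\mathrm P})$ replaces $u$ by a measurable family of probability measures $\mu_t$ with $\operatorname{supp}\mu_t\subseteq U(t)$, and replaces (1.2) by $Dx(t)=\int z\,d\mu_t(z)$ a.e.

**b) Main results and outline.** Put

$$X=\{\zeta\in C^{1,n}(\Omega)\mid\zeta(t_0)=0\},\qquad \mathcal U=\{u\text{ of Baire class }1\mid u(t)\in U(t)\ \ \forall t\in\Omega\}.$$

The flow problem (D) reads

$$G(\nu)=\inf_{u\in\mathcal U}\Big[-\int_\Omega u\cdot d\nu\Big]\ \to\ \text{Max!}\tag{2.1}$$

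over all $\mathbb R^{nm}$-valued Radon measures $\nu$ on $\Omega$ with

$$\int_\Omega D\zeta\cdot d\nu=\int_\Omega\zeta\cdot d\alpha\qquad\forall\zeta\in X.\tag{2.2}$$

Its Lagrangian form (D)′ drops the constraint (2.2) and maximizes

$$G'(\nu)=\inf_{(x,u)\in X\times\mathcal U}\Big[J(x)+\int_\Omega(Dx-u)\cdot d\nu\Big].\tag{3}$$

**Theorem 1.1** (Strong duality). *Assume* (V1)–(V4) *and* (C). *Then* (D) *and* (D)′ *have a common maximizer, and for every* $k\in\mathbb N_0$,

$$\inf(\mathrm P)=\inf(\mathrm P)_{B^k}=\inf(\bar{\mathrm P})=\max(\mathrm D)=\max(\mathrm D)'\in\mathbb R.$$

This contains Wagner's main result [11, Theorem 3.4]. We also recover his theorem on smooth minimizing sequences [11, Theorem 1.2] as Theorem 2.3 below, and his saddle-point criterion [11, Theorem 1.3] in the following form.

**Theorem 1.2** (Sufficient saddle-point conditions). *Assume* (V1)–(V4) *and* (C). *Let* $(x^*,u^*)$ *be feasible in* (P) *with* $u^*$ *Borel measurable, for instance of Baire class* 1. *Let the Radon measure* $\nu^*$ *satisfy*

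- $(\mathcal M)$: $\int_\Omega(u^*-u)\cdot d\nu^*\ge0$ *for all* $u\in\mathcal U$;
- $(\mathcal K)$: *the continuity equation* (2.2);
- $(\mathcal D)$: $\int_\Omega u^*\cdot d\nu^*=\int_\Omega x^*\cdot d\alpha$.

*Then* $\nu^*$ *solves* (D), *and* $(x^*,u^*)$ *solves* (P) *and every problem* $(\mathrm P)_{B^k}$ *in which it is feasible.*

Klötzler [7, 8] established strong duality with flows from $(L_\infty)^*$. For Radon measures, the only proof of the full statement known to us is that of [11]. It passes to Young measures, uses Filippov's lemma and a compactness theorem to find a primal minimizer, and obtains almost optimal flows from an $\varepsilon$-maximum principle. That principle and a generalization of Hüseinov's approximation theorem are imported from other papers. We use none of these results. The maximum principles and the partial converse [11, Theorem 3.5] are separate statements and are not reproved here.

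Several related duality theorems are known. Ciosmak [1, Theorem 3.3] treats the whole space with $U(t)$ the unit ball of the operator norm, by a Hahn–Banach extension in a space of continuous matrix fields. This is the argument closest to ours. Lohmann, Schmitzer and Wirth [9, Theorem 1.6] apply Fenchel–Rockafellar duality to a class of position-independent norms, also on the whole space. Ennaji, Igbida and Nguyen [2, Theorem 3.6] reach position-dependent costs through a $p$-Laplace limit, for $n=1$, smooth domains and other boundary conditions. None of these statements contains Theorem 1.1.

Our simplification is to use (1.3) only as a family of linear inequalities indexed by the compact set $\{(t,v)\mid r(t,v)=1\}$, and to make the Hahn–Banach extension among *scalar* functions on this set. An extension among matrix fields bounds the flow at first only against continuous controls. A further representation or approximation step is then needed for the discontinuous controls in (2.1); compare the selection and projection argument in [13]. Our extension is a positive measure, so the inequalities can simply be integrated, for all Borel controls at once. No conjugate functional, selection theorem or primal minimizer is needed.

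The ingredients are classical. Measures on pairs of positions and directions are Young's generalized flows [12], and measure relaxations were used for duality in control theory by Vinter and Lewis [10] and Klötzler [6]. Step 1 in Section 3b) is the usual multiplier argument for linear inequalities with a strictly feasible point. Gluing shifted mollifications is the textbook method of smoothing up to a Lipschitz boundary (see [4, Section 4.2] and the discussion in [3]). Restoring a gradient bound by rescaling is likewise familiar, cf. [5].

Section 2 compares the primal problems. Section 3 proves Theorems 1.1 and 1.2.

**c) Notations.** Matrices are regarded as vectors in $\mathbb R^{nm}$, with Euclidean product $z\cdot v$ and norm $|v|$. The space $C^{1,n}(\Omega)$ consists of the $\mathbb R^n$-valued functions that are $C^1$ in $\operatorname{int}\Omega$ and extend continuously to $\Omega$ together with their Jacobian. Equivalently, these are the Sobolev functions whose weak Jacobian has a representative continuous on $\Omega$.

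Baire class $0$ consists of the continuous functions, and class $k+1$ of the pointwise limits of sequences from class $k$. We need only that each class contains the continuous functions and consists of Borel functions.

**d) Two classical theorems.** We use the following forms.

*Hahn–Banach.* Let $q$ be a sublinear functional on a real vector space. A linear functional $\Lambda$ on a subspace with $\Lambda\le q$ has a linear extension to the whole space with $\Lambda\le q$.

*Riesz.* If $Q$ is a compact metric space, every positive linear functional on $C^0(Q)$ is the integral with respect to a finite positive Borel measure.

## 2 Relations between the primal problems

**a) Auxiliary facts.** Throughout, (V1)–(V4) and (C) are assumed. By (V2), $r(t,\cdot)$ is subadditive, so $|r(t,v)-r(t,v')|\le\gamma_2|v-v'|$. Together with (C), this makes $r$ jointly continuous. Taking $v=z$ in (1.3) shows that $|z|\le\gamma_2$ for all $z\in U(t)$.

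Two standard properties of Lipschitz domains are needed.

**Lemma 2.1.** 1) *There are finitely many open sets* $O_a$ *covering* $\Omega$, *open balls* $B_a\subset\mathbb R^m$ *and a number* $\varepsilon_0>0$ *such that*

$$(O_a\cap\Omega)+\varepsilon B_a\subset\operatorname{int}\Omega\qquad\text{for }0<\varepsilon\le\varepsilon_0.\tag{4}$$

2) *There is a constant* $C$ *with* $\max_\Omega|\zeta|\le C\max_\Omega|D\zeta|$ *for all* $\zeta\in X$.

**Proof.** 1) Near a boundary point, in suitable Cartesian coordinates, $\Omega$ is given by $t_m\ge h(t')$, where $h$ has some Lipschitz constant $L$. Take a smaller neighbourhood of the point and a ball inside the cone $\{w\mid w_m>L|w'|\}$. Then (4) holds for small $\varepsilon$. Near an interior point any ball will do. By compactness, finitely many neighbourhoods suffice.

2) Let $b_a$ be the centre of $B_a$. By (4), the segment from $t\in O_a\cap\Omega$ to $t+\varepsilon_0b_a$ runs through $\operatorname{int}\Omega$ and ends in a fixed compact subset of $\operatorname{int}\Omega$. Cover this subset by finitely many balls in the connected set $\operatorname{int}\Omega$, and join their centres by polygons in $\operatorname{int}\Omega$. Thus each $t\in\Omega$ is joined to $t_0$, through the interior, by a polygon of uniformly bounded length. Integrate $D\zeta$ along it. ∎

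**b) An approximation theorem.** Call $x\in W^{1,n}_p(\Omega)$ an *admissible state* if $x(t_0)=0$ and $Dx(t)\in U(t)$ a.e. Call it a *smooth admissible state* if, moreover, it is the restriction of a $C^\infty$-function on $\mathbb R^m$ and $Dx(t)\in U(t)$ for *every* $t\in\Omega$.

**Theorem 2.2.** *Every admissible state* $x$ *is a uniform limit of smooth admissible states.*

**Proof.** Choose nonnegative $\varphi_a\in C_c^\infty(O_a)$ with $\sum_a\varphi_a=1$ near $\Omega$, and nonnegative $\rho_a\in C^\infty_c(B_a)$ with integral $1$. Extend $x$ by zero. For $0<\varepsilon\le\varepsilon_0$, define smooth functions on $\mathbb R^m$ by

$$y_a(t)=\int x(t+\varepsilon w)\,\rho_a(w)\,dw,\qquad y=\sum_a\varphi_a\,y_a .$$

Let $t\in O_a\cap\Omega$ and $|v|=1$. By (4), the set $t+\varepsilon\operatorname{supp}\rho_a$ is a compact subset of $\operatorname{int}\Omega$. The definition of the weak derivative therefore gives

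$$Dy_a(t)\cdot v=\int \big(Dx(t+\varepsilon w)\cdot v\big)\,\rho_a(w)\,dw\le\int r(t+\varepsilon w,v)\,\rho_a(w)\,dw .$$

Now $x$ is uniformly continuous on $\Omega$, and so is $r$ on $\Omega\times\{|v|=1\}$. Hence there is $\omega=\omega(\varepsilon)$, independent of $a,t,v$ and tending to $0$ with $\varepsilon$, such that

$$|y_a(t)-x(t)|\le\omega,\qquad Dy_a(t)\cdot v\le r(t,v)+\omega.\tag{5}$$

In particular, $|y-x|\le\omega$ on $\Omega$. Since $\sum_a\nabla\varphi_a=0$ on $\Omega$, we have there

$$Dy=\sum_a\varphi_a\,Dy_a+\sum_a(y_a-x)\otimes\nabla\varphi_a.\tag{6}$$

At a point $t$, only indices with $t\in O_a$ contribute. With $c=1+\max\sum_a|\nabla\varphi_a|$, formulas (5) and (6) yield

$$Dy(t)\cdot v\le r(t,v)+c\,\omega\le(1+c\,\omega/\gamma_1)\,r(t,v)\qquad\forall t\in\Omega,\ |v|=1.$$

By homogeneity of $r$, the function

$$x^\varepsilon=\frac{y-y(t_0)}{1+c\,\omega/\gamma_1}$$

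is a smooth admissible state. As $|y-x|\le\omega$ and $x(t_0)=0$, it converges uniformly to $x$ for $\varepsilon\to0$. ∎

**c) Comparison of the minimal values.**

**Theorem 2.3.** *The problems* (P), $(\mathrm P)_{B^k}$ *and* $(\bar{\mathrm P})$ *have the same minimal value* $-s$, *where* $0\le s<\infty$. *It equals the infimum of* $J$ *over the smooth admissible states.*

**Proof.** The state of any feasible element of these problems is admissible. For $(\bar{\mathrm P})$, this follows by integrating $z\cdot v\le r(t,v)$ with respect to $\mu_t$. Conversely, a smooth admissible state is feasible in all the problems, with $u=Dx$ or $\mu_t=\delta_{Dx(t)}$, and it satisfies the state equation everywhere.

Since $J$ is continuous under uniform convergence, Theorem 2.2 shows that all the infima agree. The state $x=0$ gives $s\ge0$. By Lemma 2.1, smooth admissible states satisfy $|x|\le C\gamma_2$, so $s<\infty$. ∎

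## 3 Duality theorems

**a) Weak duality.**

**Lemma 3.1.** *If* $\nu$ *satisfies* (2.2), *then* $G'(\nu)=G(\nu)\le-s$. *Otherwise* $G'(\nu)=-\infty$.

**Proof.** The set $\mathcal U$ contains $0$ and is uniformly bounded, so $G(\nu)$ is finite. The infimum in (3) splits as

$$G'(\nu)=G(\nu)+\inf_{\zeta\in X}\Big[\int_\Omega D\zeta\cdot d\nu-\int_\Omega\zeta\cdot d\alpha\Big].$$

The bracket is linear in $\zeta$. Its infimum is thus $0$ if (2.2) holds, and $-\infty$ otherwise.

Let (2.2) hold. Every smooth admissible state has $x\in X$ and $Dx\in\mathcal U$, so $G(\nu)\le-\int_\Omega Dx\cdot d\nu=J(x)$. Theorem 2.3 gives $G(\nu)\le-s$. ∎

**b) Strong duality. Proof of Theorem 1.1.** By Theorem 2.3 and Lemma 3.1, it remains to find a measure $\nu^*$ that satisfies (2.2) and $G(\nu^*)\ge-s$.

The set

$$Q=\{(t,v)\in\Omega\times\mathbb R^{nm}\mid r(t,v)=1\}$$

is compact, because $r$ is continuous and $|v|\le1/\gamma_1$ on $Q$. By homogeneity,

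$$z\in U(t)\iff z\cdot v\le1\ \text{ for all }v\text{ with }(t,v)\in Q.\tag{7}$$

**Step 1. A positive measure on $Q$.** Define a linear map $T:X\to C^0(Q)$ and a sublinear functional $q$ on $C^0(Q)$ by

$$(T\zeta)(t,v)=D\zeta(t)\cdot v,\qquad q(f)=s\,\max_Q f^+,$$

where $f^+=\max(f,0)$. Let $\zeta\in X$ and $\lambda>\max_Q(T\zeta)^+$. By (7), the pair $(\zeta/\lambda,D\zeta/\lambda)$ is feasible in (P), so $\int_\Omega\zeta\cdot d\alpha\le s\lambda$. Letting $\lambda$ decrease to $\max_Q(T\zeta)^+$, we obtain

$$\int_\Omega\zeta\cdot d\alpha\le q(T\zeta)\qquad\forall\zeta\in X.\tag{8}$$

Applied to $\pm\zeta$, this shows that the integral vanishes whenever $T\zeta=0$. Hence $\Lambda(T\zeta)=\int_\Omega\zeta\cdot d\alpha$ defines a linear functional on $T(X)$ with $\Lambda\le q$. Extend it to $C^0(Q)$ by the Hahn–Banach theorem.

If $f\le0$, then $\Lambda f\le q(f)=0$, so $\Lambda$ is positive. Moreover, $\Lambda1\le q(1)=s$. The Riesz theorem gives a Borel measure $\pi\ge0$ on $Q$ with

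$$\pi(Q)\le s,\qquad\int_QD\zeta(t)\cdot v\;d\pi(t,v)=\int_\Omega\zeta\cdot d\alpha\quad\forall\zeta\in X.\tag{9}$$

**Step 2. The optimal flow.** For Borel sets $A\subseteq\Omega$, put

$$\nu^*(A)=\int_Q\chi_A(t)\,v\;d\pi(t,v).$$

This is a finite vector-valued Borel measure on a compact metric space, hence a Radon measure. For every bounded Borel function $u:\Omega\to\mathbb R^{nm}$,

$$\int_\Omega u\cdot d\nu^*=\int_Qu(t)\cdot v\;d\pi(t,v).\tag{10}$$

For $u=D\zeta$, equations (9) and (10) give (2.2). For $u\in\mathcal U$, the integrand on the right of (10) is at most $1$ by (7), so $\int_\Omega u\cdot d\nu^*\le\pi(Q)\le s$. Therefore $G(\nu^*)\ge-s$. ∎

**Remark 1.** Any proof of Theorem 1.1 also establishes the uniform density of the admissible $C^1$-states, which is all that the duality argument needs from Theorem 2.2. Indeed, an admissible state outside their closure could be strictly separated from this closed convex set by a measure $\alpha$. Subtracting $\alpha(\Omega)\delta_{t_0}$ secures (V3) without changing $J$. We would then have $\inf(\mathrm P)<\inf(\mathrm P)_{B^0}$.

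**Remark 2.** Assumption (C) cannot simply be omitted. Take $n=1$, $\Omega=[0,1]^2$, $t_0=(0,0)$ and $\alpha=\delta_{(1,0)}-\delta_{(0,0)}$. Let $r(t,v)=|v|$ on the lower edge $E$, and $r(t,v)=2|v|$ elsewhere. The state $x(t)=2t_1$, with $u=(2,0)$ off $E$ and $u=0$ on $E$, is feasible and has $J(x)=-2$. The flow $\nu$ equal to $(1,0)$ times length measure on $E$ satisfies (2.2) and has $G(\nu)=-1$. So even weak duality fails.

**c) Saddle-point conditions. Proof of Theorem 1.2.** By $(\mathcal K)$, the measure $\nu^*$ is feasible in (D). Conditions $(\mathcal D)$ and $(\mathcal M)$, followed by Theorem 1.1, give

$$J(x^*)=-\int_\Omega u^*\cdot d\nu^*\le G(\nu^*)\le\max(\mathrm D)=\inf(\mathrm P)_{B^k}=\inf(\mathrm P)\le J(x^*).$$

Hence equality holds throughout. ∎
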